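# Saturation-aware minimum-regret operation of microgrids with unequal fuel costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the regret of constant power setpoints in islanded microgrids with saturating droop control. Pratap, Hofmann and Hans showed that suitable constant setpoints have zero regret if all generators are always on and have the same fuel cost. We keep their lossless, proportionally sized storage units, but allow arbitrary linear fuel costs and any fixed commitment schedule. We construct constant setpoints with an explicit regret bound that holds whenever they are feasible and vanishes for equal costs. For always-on generators, we then prove lower bounds. With time-invariant forecast bounds and one storage unit that has symmetric power limits and at least two steps of capacity, we find the exact least regret per step over all constant setpoints and droop gains. With sufficiently large generators and uncertainty sets, and integer storage durations, our general bound per step is within a factor of two of the best causal controller. In two cases of this setting, constant setpoints solve the minimum-regret problem up to a term independent of the horizon.

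*Index terms:* Microgrids, operation control, minimum regret, droop control, energy storage.

## I. Introduction

Islanded microgrids increasingly combine renewable energy sources (RES) and storage with conventional generators of several kinds. Droop control lets these units balance an uncertain load without communication, while an energy management system provides their power setpoints. If the droop curves saturate at the power and energy limits [2], the setpoints can also fix the order in which the units respond. A related link between droop control and economic dispatch is established in [3].

Storage operation without knowledge of the future has a large literature. For one storage unit and a constant price of backup energy, greedy operation is optimal [4], [5]. Guarantees under stochastic inputs are given in [6], [7], and regret against a restricted class of policies is bounded in [8]. Fleets of dissimilar storage units are treated in [9]. For adversarial prices, Chau, Zhang and Chen [10] bound the competitive ratio of a threshold rule, with lower bounds that match up to constant factors in two extreme cases. Their rule balances the risk of an empty storage against that of a full one, and we use the same idea. Our criterion, however, is the cost difference to a prescient controller.

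The closest work is that of Pratap, Hofmann and Hans [1], who pose this minimum-regret problem for saturating droop control. Their Proposition 1 shows that the order "RES, storage, generators" has zero regret if the generators are always on and share one fuel cost, and the storage units are lossless scaled copies of each other. It gives no guarantee when fuel costs differ. In that case, it may pay to charge from a cheap generator in order to relieve an expensive one later.

We remove the assumption of a common fuel cost. Let $M$ be the largest fuel cost, and let $\gamma$ be the largest distance of a fuel cost from the set $\{0,M\}$. Let $P$ and $Q$ be the total charging and discharging limits, $H=PQ/(P+Q)$, and $E$ the total storage capacity.

1. For any fixed commitment schedule, explicit constant setpoints have regret at most $\gamma(HN+2E)$ over $N$ steps whenever they are feasible (Proposition 1). The case $\gamma=0$ contains [1, Prop. 1].
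2. Consider always-on generators that can cover the load, time-invariant forecast bounds, and one storage unit with $P=Q\le E/2$. We determine the least regret per step of constant setpoints with freely chosen droop gains, and when it is zero (Proposition 2).
3. Consider always-on generators with large ranges, a wide uncertainty set, and integers $E/P$ and $E/Q$. No causal controller has regret per step below $\gamma(1-\gamma/M)H$. For one storage unit with $P=Q$ and $\gamma\le 2M/7$, no setpoint trajectory improves on $\gamma H$ (Proposition 3).
4. For two fuel costs and storage that is split in a suitable ratio, constant setpoints attain the causal lower bound of item 3 (Proposition 4).

Throughout, the prescient controller uses the same commitment schedule as the actual one. We do not optimize this schedule.

Sections II and III introduce the model and the control problem. Section IV contains the results and their proofs, and Section V applies them to an example.

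## II. Saturation-aware microgrid model

We use the model of [1], [2]. Energy is measured from the lower storage limit, in units for which the sampling time is one.

### A. Preliminaries

For $a\le b$, let $\operatorname{sat}(a,z,b)=\min(b,\max(a,z))$. We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. Saturation and inequalities act elementwise on vectors, and $\mathbf 1$ is the vector of ones.

### B. Model

At each step $k=1,\dots,N$, the powers of the conventional, storage and renewable units balance the load $w_{\rm d}(k)\le0$:
$$\mathbf 1^{\mathsf T}p_{\rm t}(k)+\mathbf 1^{\mathsf T}p_{\rm s}(k)+\mathbf 1^{\mathsf T}p_{\rm r}(k)+\mathbf 1^{\mathsf T}w_{\rm d}(k)=0. \tag{1}$$
A unit $j$ with setpoint $u_j(k)$ and inverse droop gain $\chi_j>0$ delivers
$$\operatorname{sat}\big(\underline p_j(k),\;u_j(k)+\chi_j\rho(k),\;\overline p_j(k)\big), \tag{2}$$
where $\rho(k)\in\mathbb R$ is the common frequency deviation. The *present limits* $\underline p_j(k)$ and $\overline p_j(k)$ are as follows.

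- Conventional unit $i$ has rated range $[p^{\min}_{{\rm t},i},p^{\max}_{{\rm t},i}]$. Its present limits are these values times its switch state $\delta_i(k)\in\{0,1\}$. The schedule $\delta$ is given.
- Renewable unit $i$ has rated range $[0,p^{\max}_{{\rm r},i}]$. Its present limits are $0$ and the available power $w_{{\rm r},i}(k)\in[0,p^{\max}_{{\rm r},i}]$.
- Storage unit $i$ has rated range $[-\sigma_iP,\sigma_iQ]$ and energy $x_i(k)=x_i(k-1)-p_{{\rm s},i}(k)$. Its present limits are $\max(-\sigma_iP,\,x_i(k-1)-\sigma_iE)$ and $\min(\sigma_iQ,\,x_i(k-1))$.

Here $P,Q,E>0$, and the shares $\sigma_i>0$ sum to one. As in [1], the storage gains are $\sigma_i\chi_{\rm s}$ and the initial energies are $\sigma_ix_0$ with $x_0\in[0,E]$.

All powers are nondecreasing in $\rho$. Hence (1) and (2) determine them uniquely whenever a solution exists.

## III. Robust minimum-regret control problem

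### A. Uncertainty model

A scenario $\mathbf w$ is a sequence of values $w(k)=(w_{\rm r}(k),w_{\rm d}(k))$ with $w^{\min}(k)\le w(k)\le w^{\max}(k)$. Where stated, we assume as in [1] that the generators can cover every possible load:
$$\delta(k)^{\mathsf T}p_{\rm t}^{\min}\le-\mathbf 1^{\mathsf T}w_{\rm d}(k)\le\delta(k)^{\mathsf T}p_{\rm t}^{\max}. \tag{3}$$
Then all setpoints are feasible, by the intermediate value theorem in $\rho$.

### B. Operating cost

Conventional unit $i$ has fuel cost $C_i\ge0$, and $M=\max_iC_i>0$. The storage cost is $C_{\rm s}\in[0,M]$. On-costs, switching costs and the fuel for minimum output depend only on $\delta$ and cancel in the regret. We therefore use
$$J=\sum_{k=1}^N\Big(\sum_iC_i\big(p_{{\rm t},i}(k)-\delta_i(k)p^{\min}_{{\rm t},i}\big)+C_{\rm s}\mathbf 1^{\mathsf T}p_{\rm s}(k)\Big).$$
Our bounds involve the constants
$$\gamma=\max_i\min(C_i,M-C_i),\qquad \kappa=\gamma\Big(1-\frac{\gamma}{M}\Big),\qquad H=\frac{PQ}{P+Q}.$$
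Since $\gamma\le M/2$, we have $\gamma/2\le\kappa\le\gamma$ and $\kappa\le M/4$.

### C. Multi-scenario minimum-regret operation

A *dispatch* is a sequence of unit powers that satisfies (1) and the present limits. The prescient cost $J^*(\mathbf w)$ is the least cost of a dispatch for $\mathbf w$. As in [1, Prop. 1], setpoint limits are assumed not to bind. Every dispatch is then obtained by using its powers as setpoints, with $\rho=0$.

The regret of a setpoint trajectory $\mathbf u$ is $R(\mathbf u,\mathbf w)=J(\mathbf u,\mathbf w)-J^*(\mathbf w)$, or $+\infty$ if $\mathbf u$ is infeasible for $\mathbf w$.

**Problem 1** (Minimum-regret operation [1], for a given schedule). Find
$$R^*=\inf_{\mathbf u}\,\sup_{\mathbf w}R(\mathbf u,\mathbf w).$$

We also consider *causal controllers*, which choose all unit powers at step $k$ as arbitrary functions of $w(1),\dots,w(k)$. They include all setpoint trajectories and all deterministic feedback schemes based on the given forecast bounds. By *regret per step* we mean worst-case regret divided by $N$, as $N\to\infty$.

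## IV. Solution approach

We first reduce the microgrid to a scalar description. We then design constant setpoints and compare them with increasingly general controllers. The upper bounds use potential functions, as is standard for online algorithms [11].

### A. Priority lists and aggregation

The *window* of a unit is the interval of those $\rho$ for which $u_j+\chi_j\rho$ lies in its rated range. Following [1], we create priorities by separating windows.

The RES form one group, and conventional units of equal cost form one group each. The storage units form one group unless stated otherwise. Constant setpoints *realize* an ordered list of groups if

- every window lies to the left of all windows of later groups, with common endpoints allowed, and
- storage units in the same group have the same window, so that they remain scaled copies of each other.

Every list can be realized with any gains. Indeed, the window of a unit with rated minimum $p_j^{\min}$ starts at a prescribed point $\rho_j$ if $u_j=p_j^{\min}-\chi_j\rho_j$.

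A unit can exceed its present lower limit only if $\rho$ exceeds the left endpoint of its window. This gives the following *priority property*: if a unit is above its present lower limit, then all units of earlier groups are at their present upper limits.

We speak of *merit order* if the RES precede the conventional groups and these are sorted by increasing cost.

Define the net load
$$d_k=-\mathbf 1^{\mathsf T}w_{\rm d}(k)-\mathbf 1^{\mathsf T}w_{\rm r}(k)-\delta(k)^{\mathsf T}p_{\rm t}^{\min},$$
and let $G_k=\delta(k)^{\mathsf T}(p_{\rm t}^{\max}-p_{\rm t}^{\min})$. If $p_k$ is the total storage power, then $d_k-p_k$ equals conventional output above the minimum, less curtailed renewable power.

For $g\in[0,G_k]$, let $f_k(g)$ be the least fuel cost of producing $g$ above the minimum. Extend $f_k$ by zero for $g<0$ and with slope $M$ for $g>G_k$. Then $f_k$ is convex and piecewise linear, and each slope is zero or a fuel cost.

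A scalar sequence $p$ is *admissible* if $p_k\in[-P,Q]$ and its energy $x_k=x_{k-1}-p_k$ stays in $[0,E]$. Put
$$\hat J(p)=\sum_{k=1}^N\big(f_k(d_k-p_k)+C_{\rm s}p_k\big).$$

**Lemma 1.**

(i) The total storage power $p$ of any dispatch is admissible, and $J\ge\hat J(p)$. Equality holds if the windows of the non-storage groups are separated in merit order.

(ii) If $q$ is admissible and $-\mathbf 1^{\mathsf T}w_{\rm r}(k)\le d_k-q_k\le G_k$ for all $k$, then $J^*\le\hat J(q)$.

*Proof:* Admissibility follows by summing the storage constraints. Conventional output above the minimum is at least $(d_k-p_k)^+$, which gives $J\ge\hat J(p)$. In merit order, the priority property makes this output equal to $(d_k-p_k)^+$ and assigns it to the cheapest units. For (ii), give storage unit $i$ the power $\sigma_iq_k$ and load the other units in merit order. ∎

Below, $q$ denotes a second admissible sequence, with energy $y$. The *reflection* replaces each energy $x$ by $E-x$, changes the sign of each storage power, and exchanges $P$ and $Q$.

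Call step $k$ *blocked* if $p_k\ne q_k$ and either the sequence with the smaller power ends the step empty, or the one with the larger power ends it full. Let $\beta_k=|p_k-q_k|$ in blocked steps and $\beta_k=0$ otherwise. The next lemma bounds the blocking at both energy limits together.

**Lemma 2.** Any two admissible sequences satisfy $\sum_{k=1}^N\beta_k\le HN+E$.

*Proof:* Let
$$V_k=H\max\Big(\frac{E-\max(x_k,y_k)}{P},\;\frac{\min(x_k,y_k)}{Q}\Big)\in[0,E].$$
It suffices to show $\beta_k+V_{k-1}-V_k\le H$. Each of the two fractions decreases by at most one per step, which settles the steps that are not blocked.

Both $V$ and $\beta$ are invariant under the reflection and under exchanging the sequences. In a blocked step, we may thus assume $p_k<q_k$ and $x_k=0$. Then $x_{k-1}=p_k\ge0$, and
$$\frac{V_k}{H}=\frac{E-y_{k-1}+q_k}{P},\qquad \frac{V_{k-1}}{H}\le\frac{E-y_{k-1}}{P}+\frac{p_k}{Q}.$$
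With $1/H=1/P+1/Q$, we obtain
$$\frac{\beta_k+V_{k-1}-V_k}{H}\le\frac{q_k}{Q}-\frac{p_k}{P}\le1.\qquad∎$$

### B. Constant setpoint design for arbitrary fuel costs

We insert the storage into the merit order at half the largest fuel cost. That is, let the constant setpoints $u^*$ realize the list

1. RES,
2. conventional groups with $C_i\le M/2$, by increasing cost,
3. storage,
4. conventional groups with $C_i>M/2$, by increasing cost.

These setpoints depend neither on the forecast nor on the schedule.

**Proposition 1.** For every schedule $\delta$ and every scenario $\mathbf w$ for which $u^*$ is feasible,
$$R(u^*,\mathbf w)\le\gamma\,(HN+2E). \tag{4}$$
In particular, (4) holds for all scenarios under (3).

*Proof:* Let $g_k^0$ be the sum of $p^{\max}_{{\rm t},i}-p^{\min}_{{\rm t},i}$ over the enabled units with $C_i\le M/2$, and put $z_k=d_k-g_k^0$. The slopes of $f_k$ lie in $[0,\gamma]$ to the left of $g_k^0$ and in $[M-\gamma,M]$ to the right.

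Let $p$ be the total storage power under $u^*$. If $p_k<z_k$, a later unit is above its lower limit, so the storage is at its upper limit. If $p_k>z_k$, an earlier unit is below its upper limit, so the storage is at its lower limit. Hence
$$p_k=\operatorname{sat}\big(\max(-P,x_{k-1}-E),\;z_k,\;\min(Q,x_{k-1})\big). \tag{5}$$

Let $q$ be the total storage power of a prescient dispatch, and let $e_k=y_k-x_k$. Then $e_0=0$ and $e_k-e_{k-1}=p_k-q_k$. With $\varphi(e)=\max(\gamma e,(M-\gamma)e)$, define
$$\Delta f=f_k(d_k-p_k)-f_k(d_k-q_k),\qquad \Delta\varphi=\varphi(e_k)-\varphi(e_{k-1}).$$
We claim that $\Delta f+\Delta\varphi\le\gamma\beta_k$. This is clear if $p_k=q_k$. Otherwise, let $t=|p_k-q_k|$.

- If $p_k<q_k$ and $p_k\ge z_k$, both arguments of $f_k$ are at most $g_k^0$. Thus $\Delta f\le\gamma t$, while $\Delta\varphi\le-\gamma t$.
- If $p_k<q_k$ and $p_k<z_k$, then (5) and $p_k<Q$ give $x_k=0$. The step is blocked and $e_{k-1}>e_k\ge0$. Thus $\Delta\varphi=-(M-\gamma)t$, while $\Delta f\le Mt$.
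- If $p_k>q_k$ and $p_k\le z_k$, both arguments are at least $g_k^0$. Thus $\Delta f\le-(M-\gamma)t$, while $\Delta\varphi\le(M-\gamma)t$.
- If $p_k>q_k$ and $p_k>z_k$, then $x_k=E$. The step is blocked and $e_{k-1}<e_k\le0$. Thus $\Delta\varphi=\gamma t$, while $\Delta f\le0$.

Summing the claim and using Lemmas 1 and 2 yields
$$R(u^*,\mathbf w)\le\hat J(p)-\hat J(q)\le\gamma(HN+E)+C_{\rm s}e_N-\varphi(e_N).$$
Since $C_{\rm s}\in[0,M]$, we have $C_{\rm s}e_N-\varphi(e_N)\le\gamma|e_N|\le\gamma E$. ∎

For a common fuel cost, $\gamma=0$ and the setpoints of [1] realize our list. Proposition 1 then recovers [1, Prop. 1] and extends it to every schedule and scenario for which those setpoints are feasible.

### C. Best constant setpoints for a given microgrid

The bound (4) ignores the generator sizes and the forecast bounds. We now account for both, under the following assumptions.

1. All generators are always on, the forecast bounds do not depend on $k$, and (3) holds.
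2. There is one storage unit, with $P=Q$ and $E\ge2P$.

We drop the index of $f_k$ and $G_k$. The net load ranges over an interval $[d_-,d_+]$, whose endpoints belong to $w^{\max}$ and $w^{\min}$, respectively. By (3), $d_+\le G$. We assume $d_+\ge0$, which excludes only a permanent renewable surplus.

For $a\le b$, define
$$\Gamma(a,b)=\sup_{0<s,t\le P}\frac{s\,[f(b)-f(b-t)]-t\,[f(a+s)-f(a)]}{s+t}. \tag{6}$$
The quotient is the average saving of a storage that charges $s$ at net load $a$ and discharges $t$ at net load $b$. Its modulus is at most $Mst/(s+t)$. Hence $0\le\Gamma\le MP/2$, and a positive supremum is attained.

The quotient is Lipschitz in $(a,b)$, uniformly in $(s,t)$, so $\Gamma$ is continuous. Moreover, $\Gamma(a,b)=0$ if and only if $f$ is affine on $[a,b]$. Sufficiency follows from convexity, and necessity follows by taking $s$ and $t$ small.

Thus $\Gamma(d_-,g)$ vanishes at $g=\max(d_-,0)$, and $\Gamma(g,d_+)$ vanishes at $g=d_+$. Between these two points there is a $g^*$ with
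$$\Gamma(d_-,g^*)=\Gamma(g^*,d_+)=:r^*. \tag{7}$$
We will show that the storage should idle at this net load. The lower bound uses the following observation.

**Lemma 3.** Consider one storage unit and fixed setpoints and gains. Let $h(w)$ be $\mathbf 1^{\mathsf T}w_{\rm d}$ plus the total non-storage power at $\rho_0=-u_{\rm s}/\chi_{\rm s}$. Then $h$ is nondecreasing in $w$. Whatever its energy, the storage does not charge if $h(w)\le0$ and does not discharge if $h(w)\ge0$.

*Proof:* Monotonicity follows from (2). If $p_{\rm s}<0$, then $\rho<\rho_0$, so (1) gives $0\le p_{\rm s}+h(w)<h(w)$. In the same way, $p_{\rm s}>0$ implies $h(w)<0$. ∎

**Proposition 2.** Under the assumptions of this subsection, let $R_{\rm c}$ be the infimum of $\sup_{\mathbf w}R(u,\mathbf w)$ over all constant setpoints $u$ and all positive gains. Then
$$|R_{\rm c}-r^*N|\le2ME.$$
Moreover, $r^*=0$ if and only if $f$ has at most two different slopes on $(d_-,d_+)$.

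*Proof:* If $r^*=0$, then $f$ is affine on $[d_-,g^*]$ and on $[g^*,d_+]$. Conversely, if $f$ has at most one kink in $(d_-,d_+)$, it is affine on one of these intervals, so $r^*=0$. We prove the estimate in three steps.

*Step 1: Regret of the rule (5) with $z_k=d_k-g^*$.* Take a subgradient $\lambda\in[0,M]$ of $f$ at $g^*$, and set
$$F(s)=f(g^*+s)-f(g^*)-\lambda s.$$
This function is convex and nonnegative, with $F(0)=0$. Let $F'(P)\ge0$ be its left derivative at $P$, and define
$$\xi=\inf_{0<s\le P}\frac{F(s)+r^*}{s},\qquad \eta=\min(\xi,F'(P)),\qquad \zeta=\xi-\eta.$$
These numbers are nonnegative, and taking $s=P$ shows $\xi\le3M/2$. We have
$$\eta s+\zeta P\le F(s)+r^*\qquad\text{for all } s\in\mathbb R, \tag{8}$$
$$F(v)-F(v-t)\le r^*+\xi t\qquad\text{for } v\le d_+-g^*,\ 0<t\le P. \tag{9}$$

To see (8), suppose first that $\zeta>0$. Then $\eta=F'(P)$, so
$$F(s)\ge F(P)+\eta(s-P)\ge\xi P-r^*+\eta(s-P),$$
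which is (8). If $\zeta=0$, then (8) is clear for $s\le0$ and holds by the definition of $\xi$ for $0<s\le P$. It extends to $s>P$ because $\xi\le F'(P)$.

For (9), note that linear terms cancel in (6). Hence $\Gamma(g^*,d_+)=r^*$ gives, for $v=d_+-g^*$,
$$\frac{F(v)-F(v-t)-r^*}{t}\le\frac{F(s)+r^*}{s}\qquad(0<s,t\le P).$$
Take the infimum over $s$. Convexity extends the result to smaller $v$.

Define $\tilde\xi,\tilde\eta,\tilde\zeta$ in the same way from $\tilde F(s)=F(-s)$. Since $\Gamma(d_-,g^*)=r^*$, they satisfy (8) and (9) for $\tilde F$, now with $v\le g^*-d_-$.

Let $p$ follow the rule and let $q$ be admissible. We use the potential
$$\Phi_k=\max\Big\{\eta(y_k-x_k)+\zeta\min(y_k,E-x_k),\;\;\tilde\eta(x_k-y_k)+\tilde\zeta\min(x_k,E-y_k)\Big\}.$$
It is nonnegative, and $\Phi_0\le(3M/2)(E/2)\le ME$. With $v=z_k-p_k$ and $s=p_k-q_k$, we claim that
$$F(v)-F(v+s)+\Phi_k-\Phi_{k-1}\le r^*. \tag{10}$$

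Suppose that $vs\ge0$. Convexity and $F(0)=0$ give $F(v)-F(v+s)\le-F(s)$. Since $P=Q$, each minimum in $\Phi$ increases by at most $P$. The two entries of $\Phi$ therefore increase by at most $\eta s+\zeta P$ and $-\tilde\eta s+\tilde\zeta P$. By (8), both amounts are at most $F(s)+r^*$, which proves (10).

Suppose that $v>0>s$. Then (5) gives $x_k=0$ and $p_k\ge0$. Thus $t=-s\in(0,P]$ and $v\le d_+-g^*$. Furthermore, $\Phi_k=\xi y_k$. Since $\min(y,E-x)\ge y-x$, we also have
$$\Phi_{k-1}\ge\xi(y_{k-1}-x_{k-1})=\xi(y_k+t).$$
Now (10) follows from (9). The remaining case $v<0<s$ is the reflection of this one.

Summing (10), we obtain
$$\hat J(p)-\hat J(q)\le r^*N+\Phi_0+(C_{\rm s}-\lambda)(y_N-x_N)\le r^*N+2ME.$$

*Step 2: Realization by constant setpoints.* Arrange the non-storage windows in merit order. Shift them so that, at $\rho=0$, the RES are at their upper limits and conventional output is $g^*$ above the minimum. This is possible since $0\le g^*\le G$. Put $u_{\rm s}=0$, and let $\Lambda$ be the sum of the non-storage gains.

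By (1), $z_k-p_k$ lies between $0$ and $\Lambda\rho(k)$. If $|\rho(k)|>P/\chi_{\rm s}$, the storage is at the corresponding limit and (5) holds exactly. Otherwise, (5) holds with an error of at most $\varepsilon=\Lambda P/\chi_{\rm s}$.

The energy update of (5) is $x\mapsto\operatorname{sat}(0,x-\operatorname{sat}(-P,z_k,P),E)$, which is 1-Lipschitz. The energies thus differ from those of Step 1 by at most $N\varepsilon$. As $\chi_{\rm s}\to\infty$, the cost converges to that of Step 1, uniformly in $\mathbf w$. Lemma 1(i) gives $R_{\rm c}\le r^*N+2ME$.

*Step 3: Lower bound.* Since regret is nonnegative, we may assume $r^*>0$. Fix any constant setpoints and gains. Choose $w^\circ$ on the segment from $w^{\min}$ to $w^{\max}$ with net load $g^*$.

If $h(w^\circ)\le0$, we use only the values $w^\circ$ and $w^{\min}$. Otherwise, we use only $w^{\max}$ and $w^\circ$. In both cases, the two net loads $a<b$ satisfy $\Gamma(a,b)=r^*$. By Lemma 3, the storage moves in one direction only, so $\sum_k|p_k|\le E$. Each summand of $\hat J$ is $M$-Lipschitz in $p_k$, and hence
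$$J\ge\sum_kf(d_k)-ME. \tag{11}$$

Let $(s,t)$ attain (6). Then
$$\frac{f(b)-f(b-t)-r^*}{t}=\frac{f(a+s)-f(a)+r^*}{s}=:\mu,$$
and $0<\mu<M$. For all other pairs, the left quotient is at most the right one. Thus $t$ maximizes the left quotient and $s$ minimizes the right one. If $b-t<0$, a slightly smaller $t$ would increase the left quotient. If $a+s>G$, a slightly smaller $s$ would decrease the right quotient, because $f$ has slope $M>\mu$ there. Therefore $b-t\ge0$ and $a+s\le G$.

We now build the scenario together with $q$. If $y_{k-1}\le E-s$, choose net load $a$ and $q_k=-s$. Otherwise, choose net load $b$ and $q_k=t$. This sequence is admissible since $E\ge s+t$. By (3) and the two bounds just shown, Lemma 1(ii) applies.

In every step, $f(d_k-q_k)=f(d_k)-r^*-\mu q_k$. Consequently,
$$J^*\le\sum_kf(d_k)-r^*N+(C_{\rm s}-\mu)\sum_kq_k\le\sum_kf(d_k)-r^*N+ME.$$
Subtracting this from (11) completes the proof. ∎

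### D. Comparison with time-varying setpoints and feedback

Next, we ask how much more general controllers can gain. Let $\gamma>0$, and let $c$ be a fuel cost with $\min(c,M-c)=\gamma$. We assume a wide uncertainty set in the following sense.

**(W)** All generators are always on, (3) holds, and $E/P$ and $E/Q$ are integers. Three disturbance values $w_0,w_c,w_M$ are possible at every step. For each $w_\pi$, $\pi\in\{0,c,M\}$, with net load $d$, the interval $[d-Q,d+P]$ lies in $[-\mathbf 1^{\mathsf T}w_{\rm r},G]$ and $f$ has slope $\pi$ on it.

Thus, under $w_\pi$, the marginal cost is $\pi$ whatever the storage does. Section V gives an example.

**Proposition 3.** Assume (W).

(i) Every causal controller has regret at least $\kappa HN-2ME$ in some scenario.

(ii) Suppose that there is one storage unit, $P=Q$, $E=nP$, and $(3+\frac1{2n})\gamma\le M$. Then, for any gains,
$$\gamma HN-3ME\;\le\;R^*\;\le\;\sup_{\mathbf w}R(u^*,\mathbf w)\;\le\;\gamma HN+2\gamma E.$$

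*Proof:* We use scenarios with $w(k)=w_{\pi_k}$. Define the *profit* of an admissible sequence by $\Pi(p)=\sum_k(\pi_k-c)p_k$. If $p$ is the controller's total storage power, Lemma 1 gives
$$J-J^*\ge\Pi(q)-\Pi(p)-ME \tag{12}$$
for every admissible $q$. We call $q$ the comparator. Steps with $w_c$ yield no profit.

*Part (i).* Let $\theta=1-c/M$, so that $\kappa=c\theta=(M-c)(1-\theta)$. Apply $w_c$ during the first $E/H=E/P+E/Q$ steps. Then proceed in rounds of $E/H$ steps, depending on the controller's total energy $x$ at the start of the round.

- If $x\le\theta E$, apply $w_M$ for $E/Q$ steps and then $w_c$ for $E/P$ steps. The controller earns at most $(M-c)\theta E$. A comparator that starts full earns $(M-c)E$.
- If $x>\theta E$, apply $w_0$ for $E/P$ steps and then $w_c$ for $E/Q$ steps. The controller earns at most $c(1-\theta)E$. A comparator that starts empty earns $cE$.

Causality makes this scenario well defined. The steps with $w_c$ before each round allow the comparator to start it full or empty, as required. Each round thus adds at least $\kappa E$ to $\Pi(q)-\Pi(p)$. There are at least $HN/E-2$ complete rounds, and we apply $w_c$ in the remaining steps. The claim follows from (12) and $2\kappa\le M$.

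*Part (ii).* By Proposition 1, only the first inequality needs proof. Scale power so that $P=1$ and $E=n$. We may assume $N>2n$, since otherwise the bound is negative.

We may also assume that a step yields the profit $Bp_k$ under $w_M$ and $-Ap_k$ under $w_0$, where $B=\gamma$ and $A=M-\gamma$. If $c=\gamma$, this is achieved by the reflection, with $w_0$ and $w_M$ exchanged. The hypothesis on $\gamma$ reads
$$(A-B)n\ge B(n+\tfrac12). \tag{13}$$

Fix a setpoint trajectory. By Lemma 3, we can label each step in advance as *up* or *down*, such that under $w_c$ the storage never discharges in an up step and never charges in a down step. The reflection only exchanges these labels.

The *weight* of a time interval is its number of up steps minus its number of down steps. A *burst* is an interval of weight $n$ with no proper subinterval of weight $n$. Every interval of weight above $n$ contains one of weight $n$. Therefore all prefixes of a burst have weight in $[0,n]$.

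Scan the steps $n+1,\dots,N-n$ from the left. Among the bursts in the unscanned part, take the one that ends first. Together with the following $n$ steps, it forms a *block*. Continue after this block for as long as there is a burst. The intervals before, between and after the blocks in the scanned range are *gaps*, and may be empty.

There is one more gap than there are blocks, and together they cover at least $N-2n$ steps. Every interval inside a gap has weight at most $n-1$.

Outside the blocks and gaps we apply $w_c$, and the comparator fills up during the first $n$ steps. It will then begin and end each block and gap full. Let $\ell$ denote the length of the piece under consideration.

*Blocks.* In the up steps of the burst, apply $w_c$ and let the comparator discharge one unit. In all other steps, apply $w_0$ and let it charge one unit. This is admissible by the prefix property. The comparator charges in half of the $\ell\ge2n$ steps. By (13), it earns
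$$A\ell/2\ge B\ell/2+B(n+\tfrac12). \tag{14}$$

*Short gaps, $\ell<2n$.* Apply $w_0$ and let the comparator idle. It earns $0\ge B\ell/2-Bn$.

*Long gaps, $\ell\ge2n$.* Call the first $T=2\lfloor\ell/2\rfloor-n$ steps the *low phase*, and consider the following rule. In a down step in which the comparator is not full, apply $w_c$ and charge one unit. Otherwise, apply $w_M$ and discharge one unit.

Under this rule the energy never becomes negative. Indeed, after the comparator last left the full state, its energy is $n-1$ minus the weight of an interval inside the gap.

The sum of energy and elapsed steps starts at $n\le T$, has the parity of $T$, and grows by $0$ or $2$ per step. After $T$ steps it is at least $T$, so it equals $T$ at some time. From that time on, replace the rule by discharging under $w_M$. The comparator then ends the low phase empty, after $(T+n)/2=\lfloor\ell/2\rfloor$ discharging steps.

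In the remaining $n$ or $n+1$ steps of the gap, apply $w_0$ and let the comparator refill. In the whole gap it earns at least $B(\ell-1)/2+An$.

*Profit of the controller.* A low phase contains only $w_M$, and $w_c$ in down steps. Each of its steps therefore yields at most $Bp_k$, and the phase yields at most $Bn$. All other steps of blocks and gaps contain only $w_0$, and $w_c$ in up steps. Each of them yields at most $-Ap_k$, so an interval of them yields at most $An$. With $K$ long gaps, we get
$$\Pi(p)\le K(A+B)n+An.$$

Subtract $(A+B)n$ from the comparator's profit in each long gap. Every gap then contributes at least $B\ell/2-B(n+\frac12)$. By (14), the blocks compensate the deficits of all gaps but one. Hence
$$\Pi(q)-\Pi(p)\ge\frac{B(N-2n)}{2}-B\Big(n+\frac12\Big)-An\ge\frac{BN}{2}-2Mn.$$
Since $H=1/2$, the claim follows from (12). ∎

By (i) and $\kappa\ge\gamma/2$, the regret per step of $u^*$ under (W) is at most twice that of any causal controller. In case (ii), $u^*$ solves Problem 1 up to a term independent of $N$. The condition on $\gamma$ holds for every $n$ if $\gamma\le2M/7$, for example if the largest fuel cost is at most $7/5$ times the smallest.

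### E. Extension by a second storage group

For two fuel costs, the factor between $\gamma$ and $\kappa$ can be removed by placing storage at two positions in the list. We make the following assumptions.

1. The fuel costs take two values $0<c<M$. Put $\theta=1-c/M$.
2. The storage units can be divided into groups $a$ and $b$ with total shares $1-\theta$ and $\theta$.

Let the constant setpoints $u^{**}$ realize the list: RES, group $a$, generators of cost $c$, group $b$, generators of cost $M$.

**Proposition 4.** Under these assumptions, for every schedule and every scenario for which $u^{**}$ is feasible,
$$R(u^{**},\mathbf w)\le\kappa HN+2ME.$$
Under (W), the worst-case regret of $u^{**}$ thus exceeds that of any causal controller, and in particular $R^*$, by at most $4ME$.

*Proof:* Divide the power and energy of each group by its share. This gives admissible sequences $p^a,p^b$ with energies $x^a,x^b$, and the total storage power is $p=(1-\theta)p^a+\theta p^b$. Let $\nu_k=(p^b_k-p^a_k)^+$.

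By the priority property, group $a$ is at its upper limit or group $b$ is at its lower limit. If $\nu_k>0$, then $p^a_k<Q$ and $p^b_k>-P$, so the active limit is an energy limit:
$$\nu_k>0\quad\Longrightarrow\quad x^a_k=0\ \text{ or }\ x^b_k=E. \tag{15}$$
Such a step is blocked for the pair $(p^a,p^b)$. Lemma 2 therefore gives $\sum_k\nu_k\le HN+E$.

Let $q$ belong to a prescient dispatch, and put $g_k=d_k-p_k$ and $\hat g_k=d_k-q_k$. Let $G^c_k$ be the total range of the enabled units of cost $c$. Then
$$f_k(g)=cg+c\,g^-+(M-c)(g-G^c_k)^+. \tag{16}$$

The priority property shows that group $a$ is at its upper limit if $g_k>0$ and at its lower limit if $g_k<0$. With $\Psi_k=(x^a_k-y_k)^+$, we claim that
$$g_k^--\hat g_k^-+\Psi_k-\Psi_{k-1}\le\begin{cases}\theta\nu_k,&x^a_k>0,\\0,&x^a_k=0.\end{cases} \tag{17}$$

If $g_k>0$, then $x^a_k=(x^a_{k-1}-Q)^+$ and $y_k\ge(y_{k-1}-Q)^+$. Thus $\Psi$ does not increase, and the left side of (17) is nonpositive. It is also nonpositive if $g_k=0$ and $x^a_k\le y_k$.

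In the remaining cases, either $g_k=0$ and $x^a_k>y_k$, or $g_k<0$ and $x^a_k=\min(x^a_{k-1}+P,E)$. In both, $x^a_k>0$ and
$$\Psi_k-\Psi_{k-1}\le q_k-p^a_k.$$
For $x^a_k\ge y_k$, this follows from the storage dynamics. For $x^a_k<y_k$, we have $\Psi_k=0$ and $p^a_k=-P\le q_k$. Moreover, $g_k\le0$ implies $g_k^--\hat g_k^-\le p_k-q_k$. The left side of (17) is hence at most $p_k-p^a_k\le\theta\nu_k$, which proves the claim.

Since $\Psi_0=0\le\Psi_N$, summation gives
$$\sum_k(g_k^--\hat g_k^-)\le\theta\sum_{k:\,x^a_k>0}\nu_k. \tag{18}$$

Likewise, group $b$ is at its lower limit if $g_k<G^c_k$ and at its upper limit if $g_k>G^c_k$. Apply the same argument after the reflection, with the groups exchanged and with $G^c_k-g_k$ and $G^c_k-\hat g_k$ in place of $g_k$ and $\hat g_k$. This leaves $\nu_k$ unchanged and gives
$$\sum_k\big((g_k-G^c_k)^+-(\hat g_k-G^c_k)^+\big)\le(1-\theta)\sum_{k:\,x^b_k<E}\nu_k. \tag{19}$$

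By (15), no positive $\nu_k$ occurs in both (18) and (19). Since $c\theta=(M-c)(1-\theta)=\kappa$, Lemma 1 and (16) yield
$$R(u^{**},\mathbf w)\le\kappa\sum_k\nu_k+(C_{\rm s}-c)\sum_k(p_k-q_k)\le\kappa(HN+E)+ME.$$
This proves the bound. The last assertion follows from Proposition 3(i). ∎

## V. Case study

All numbers in this section are computed from the results above and involve no simulation.

### A. Setup

We take the storage data of [1], which in our units are $P=Q=1$, $E=24$ and $C_{\rm s}=0.9$. Two generators with rated range $[0.2,2.2]$ are always on and have fuel costs $0.3$ and $1$. The demand lies in $[1.4,3.4]$ and the available renewable power in $[0,2]$.

Then $\gamma=0.3$, $\kappa=0.21$ and $H=1/2$. Assumption (W) holds with the pairs of demand and renewable power $(1.4,2)$, $(1.4,0)$ and $(3.4,0)$. Their net loads are $-1$, $1$ and $3$.

### B. Comparison with the prescient controller

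Suppose that the storage precedes both generators, as in the list designed for equal costs in [1]. It then never charges at the net loads $1$ and $3$. The argument in Step 3 of Proposition 2 gives a regret per step of at least $\Gamma(1,3)=0.35$. The table compares this with the new designs.

| Design | Regret per step | Optimality of this value |
|---|---|---|
| Storage before both generators | at least $0.35$ | not optimal |
| One storage unit, setpoints $u^*$ | $0.15$ | least among all setpoint trajectories |
| Storage shares $0.3$ and $0.7$, setpoints $u^{**}$ | $0.105$ | least among all causal controllers |

Proposition 2 also covers forecasts for which (W) fails. Let the demand lie in $[1.4,2.65]$ and the renewable power in $[0,1.25]$, so that $[d_-,d_+]=[-0.25,2.25]$. For $g\in[1,2]$, (6) gives
$$\Gamma(d_-,g)=0.06,\qquad \Gamma(g,d_+)=\frac{0.175\,(2-g)}{2.25-g}.$$
Thus $g^*=43/23$, and the least regret per step of constant setpoints with one storage unit is $r^*=0.06$.

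## VI. Conclusion

We extended the zero-regret result of [1] to a regret bound for arbitrary fuel costs and fixed commitment schedules. The design only requires inserting the storage into the merit order at half the largest fuel cost. Under the assumptions of Proposition 2, we found the exact least regret per step of constant setpoints. Under (W), constant setpoints are within a factor of two of causal control per step, and they solve Problem 1 up to a horizon-independent term in the cases of Propositions 3(ii) and 4.

Because of their additive terms, the lower bounds are informative only for horizons that are long compared with the storage duration. We have not determined the exact causal optimum for three or more fuel costs, nor treated storage losses or the optimization of the commitment schedule.

## References

[1] U. Pratap, S. Hofmann, and C. A. Hans, "Saturation-aware robust optimal operation control of microgrids based on minimum-regret optimization," arXiv:2512.08757, 2025.

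[2] S. Hofmann, A. Sampathirao, C. A. Hans, J. Raisch, A. Heidt, and E. Bosch, "Saturation-aware model predictive energy management for droop-controlled islanded microgrids," arXiv:2107.02719, 2021.

[3] F. Dörfler, J. W. Simpson-Porco, and F. Bullo, "Breaking the hierarchy: Distributed control and economic optimality in microgrids," arXiv:1401.1767, 2014.

[4] H.-I. Su and A. El Gamal, "Modeling and analysis of the role of energy storage for renewable integration: Power balancing," *IEEE Trans. Power Syst.*, vol. 28, no. 4, 2013.

[5] P. Harsha and M. Dahleh, "Optimal sizing of energy storage for efficient integration of renewable energy," in *Proc. IEEE CDC-ECC*, 2011.

[6] J. Qin, Y. Chow, J. Yang, and R. Rajagopal, "Online modified greedy algorithm for storage control under uncertainty," *IEEE Trans. Power Syst.*, vol. 31, no. 3, 2016.

[7] J. Anunrojwong, A. Kumar, and R. Kumar, "Trading with the STARS: Algorithm design & spectrum of fundamental limits for trading with storage," arXiv:2610.07285, 2026.

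[8] K. Asgari and M. J. Neely, "Online constrained control of storage systems via simplex disturbance-action policies," arXiv:2609.07690, 2026.

[9] S. Zachary, S. Tindemans, M. Evans, J. Cruise, and D. Angeli, "Scheduling of energy storage," arXiv:2006.16979, 2020.

[10] C.-K. Chau, G. Zhang, and M. Chen, "Cost minimizing online algorithms for energy storage management with worst-case guarantee," arXiv:1511.07559, 2015.

[11] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Commun. ACM*, vol. 28, no. 2, 1985.
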